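# Characterizing When Causal Bounds under Markov Equivalence Survive Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that bound causal effects from a partial ancestral graph (PAG) assume that the underlying system has no feedback. We determine exactly which PAGs can do without this assumption. We consider finite-valued structural causal models with latent confounding and cycles, without selection bias, that have a unique solution under every intervention and whose diagrams have exactly the d-separations of the PAG. The answer depends on a four-vertex pattern that we call a *hinge*. If the PAG has no hinge, allowing feedback changes no sharp bound on any causal effect, or on any counterfactual whose intervention sets are nested. If the PAG has a hinge, there is a cyclic model, with a positive and faithful distribution, in which some causal effect is arbitrarily close to one while its sharp upper bound over acyclic models is arbitrarily close to zero. For hinge-free PAGs, we also characterize the families of interventions on which acyclic models reproduce all cyclic ones.

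## 1 Introduction

When the causal diagram is unknown, conditional independences determine at best a Markov equivalence class (MEC) of diagrams, summarized by a PAG [21]. There are complete identification algorithms for this setting [10] and analytical bounds [2]. Yang, Ejaz, Pan and Bareinboim [19] recently described a class of diagrams that expresses every counterfactual distribution in the MEC. They used it to write sharp counterfactual bounds as an optimization over PAG-constrained neural causal models ($\mathcal P$-NCMs).

These results assume that the true model is acyclic. An analyst who does not know the diagram is rarely in a position to know this, and a system with feedback can have exactly the independences of an acyclic one. We ask whether the conclusions drawn from the PAG are then still correct.

The closest earlier result is due to Mooij and Claassen [12]. They prove that the FCI algorithm remains sound and complete under feedback if the distribution is faithful to σ-separation, a more restrictive notion of separation than d-separation. Garcez Vicente et al. [7] show that a covariate selection method also tolerates cycles. For finite variables, however, the uniquely solvable models considered here satisfy all d-separations of their diagram [14, 13, 6, 3]. Assuming σ-faithfulness thus excludes every diagram on which the two notions differ. Under d-separation, Markov equivalence of cyclic graphs has been characterized without latent variables [15, 5], and there are discovery procedures that allow them [9, 17]. These works do not say when bounds computed from an ordinary PAG remain valid.

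We answer this question for finite-valued simple models, in the absence of selection bias. We make three contributions:

1. We show that every cyclic diagram with the d-separations of a PAG can be acyclified within its MEC if and only if the PAG has no hinge (Thm. 1).
2. For hinge-free PAGs, we characterize the families of interventions on which acyclic models are counterfactually expressive for cyclic ones (Thm. 2).
3. We prove a dichotomy for partial identification (Thm. 3). Without a hinge, acyclic bounds on causal effects stay sharp under feedback. With a hinge, they can be wrong by an amount arbitrarily close to one.

Proofs are in the appendices.

## 2 Preliminaries

**Structural Causal Models.** An SCM has finite-valued endogenous variables $\mathbf V$, mutually independent exogenous variables $\mathbf U$, and equations $V_i\leftarrow f_i(\mathbf{Pa}_i,\mathbf U_i)$ with $V_i\notin\mathbf{Pa}_i$. A function may ignore some of its arguments. The *diagram* has $V_j\to V_i$ when $V_j\in\mathbf{Pa}_i$, and $V_i\leftrightarrow V_j$ when $\mathbf U_i\cap\mathbf U_j\ne\emptyset$. Directed cycles are allowed.

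An SCM is *simple* [3] if the equations of every $\mathbf O\subseteq\mathbf V$ have exactly one solution for every value of $\mathbf U$ and of $\mathbf V\setminus\mathbf O$. All potential outcomes $\mathbf V_{\mathbf x}(\mathbf u)$ are then defined. Acyclic models are simple. So are models whose variables split into coordinates that depend on one another acyclically, such as finite histories of interacting processes.

**Graphical Notions.** We define d-separation in cyclic diagrams by the usual rule on paths. A *loop* is a strongly connected component, possibly a single vertex. The set $An_G(\mathbf T)$ of ancestors includes $\mathbf T$, and $G[\mathbf A]$ is an induced subgraph.

**MAGs and PAGs.** Every acyclic diagram has the d-separations of a maximal ancestral graph (MAG). A PAG $\mathcal P$ shows the edge marks shared by all MAGs in an equivalence class, with circles elsewhere. We call $Z\circ\!\!-\!\!\circ W$ a *circle edge*.

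An edge $X\to Y$ of a MAG or PAG is *visible* [20] if there is a path into $X$, starting at a vertex not adjacent to $Y$, whose interior vertices are all colliders and parents of $Y$. We call this path a *witness*. It may be a single edge.

## 3 Characterizing Feedback in the Class of a PAG

### 3.1 Feedback Classes and Hinges

**Definition 1 (Feedback Class).** *The class $\mathbb G(\mathcal P)$ consists of all diagrams, cyclic or not, with exactly the d-separations of $\mathcal P$. We write $\Omega^\circ(\mathcal P)$ for the simple SCMs with a diagram in $\mathbb G(\mathcal P)$, and $\Omega(\mathcal P)$ for the acyclic ones among them.*

The acyclic members of $\mathbb G(\mathcal P)$ form the MEC studied in [19]. The other members can contradict the PAG.

**Example 1 (A Reversed Arrow).** Let $G$ consist of $X_1\to Z\leftarrow X_2$ and the cycle $Z\to Y\to W\to Z$. Its d-separations are $X_1\perp X_2$, $\{X_1,X_2\}\perp Y\mid Z,W$, and their consequences. These are also the d-separations of the PAG with edges

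$$X_i\circ\!\!\to Z,\quad X_i\circ\!\!\to W\quad(i=1,2),\qquad Z\circ\!\!-\!\!\circ W,\qquad Z\to Y,\quad W\to Y.$$

This PAG identifies $P(w\mid do(y))$ as $P(w)$. In $G$, however, $Y$ is a direct cause of $W$. ■

**Definition 2 (Hinge).** *A hinge in $\mathcal P$ is a circle edge $Z\circ\!\!-\!\!\circ W$ with two common neighbors $X,Y$ such that one of the following holds:*

- ***(H1)*** *$X$ and $Y$ are nonadjacent, and both $\langle X,Z,Y\rangle$ and $\langle X,W,Y\rangle$ are non-colliders.*
- ***(H2)*** *$X\to Y$ is visible, $Z$ and $W$ are parents of $Y$, and the edges joining $Z$ and $W$ to $X$ have arrowheads at $X$.*

Once visible edges are marked, hinges can be found in time $O(|\mathbf V|^4)$.

**Example 2 (Hinges).** The PAG of Example 1 has a hinge with $X=X_1$. The running example of [19, Fig. 1(a)] is also a hinge. It is the *diamond* on $X,Z,W,Y$, in which all pairs except $X,Y$ are joined by circle edges. On the other hand, a PAG is hinge-free whenever no circle edge lies in two triangles. ■

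### 3.2 Acyclification within the MEC

The following operation is standard [16, 6, 12].

**Definition 3 (Acyclification).** *Let $\prec$ order the vertices within each loop of $G$. In the acyclic diagram $G^\prec$, the parents of a vertex in a loop $S$ are the earlier members of $S$ and all parents of $S$ outside $S$. Two vertices are joined by a bidirected edge if their loops coincide or are joined by a bidirected edge in $G$.*

Acyclification adds edges and can destroy d-separations. In Example 1, it makes $X_1$ a parent of $Y$. Hinges are the only cause of this loss.

**Proposition 1.** *[Loops in Hinge-Free PAGs] If $\mathcal P$ has no hinge and $G\in\mathbb G(\mathcal P)$, then any two vertices in a loop of $G$ are joined by a circle edge in $\mathcal P$.*

**Theorem 1.** *[Characterization of Hinge-Free PAGs] A PAG $\mathcal P$ has no hinge if and only if every acyclification of every $G\in\mathbb G(\mathcal P)$ belongs to the MEC of $\mathcal P$.*

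The difficulty, seen in Example 1, is that the edge marks of $\mathcal P$ cannot be trusted in $G$. The proof therefore works with sets that are ancestral in all members of $\mathbb G(\mathcal P)$ at once. These sets determine every d-separation, and they allow a cyclic diagram to be compared directly with a MAG.

## 4 Counterfactual Expressiveness of Acyclic Models

Let $\mathcal I$ be a family of subsets of $\mathbf V$. Two models *agree on* $\mathcal I$ if they induce the same joint distribution of $\mathbf V$ and all the potential outcomes $\mathbf V_{\mathbf x}$, where $\mathbf x$ ranges over all values of all $\mathbf X\in\mathcal I$.

**Definition 4 (Uncrossed Family).** *The family $\mathcal I$ is uncrossed in $\mathcal P$ if there are no $\mathbf X,\mathbf X'\in\mathcal I$ and circle edge $Z\circ\!\!-\!\!\circ W$ with $Z\in\mathbf X\setminus\mathbf X'$ and $W\in\mathbf X'\setminus\mathbf X$.*

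A nested family is uncrossed in every PAG. This covers conditional causal effects, effects of treatment on the treated, and probabilities of necessity and sufficiency, each of which uses one intervention set. It also covers natural direct and indirect effects, which use a treatment set and its union with the mediators.

**Theorem 2.** *[Expressiveness under Feedback] Let $\mathcal P$ be hinge-free. Every model in $\Omega^\circ(\mathcal P)$ agrees on $\mathcal I$ with some model in $\Omega(\mathcal P)$ if and only if $\mathcal I$ is uncrossed.*

## 5 Partial Identification under Feedback

**Definition 5 (Identified Sets).** *For a distribution $P(\mathbf V)$ and a query $q$, let $\mathcal R(q)$ be the set of values that $q$ takes over the models in $\Omega(\mathcal P)$ that induce $P$. Define $\mathcal R^\circ(q)$ likewise over $\Omega^\circ(\mathcal P)$.*

The extremes of $\mathcal R(q)$ are the optimal bounds of [19, Def. 12].

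**Theorem 3.** *[Dichotomy for Partial Identification] Let $\mathcal P$ be a PAG.*

*(a) Suppose $\mathcal P$ has no hinge. Then $\mathcal R^\circ(q)=\mathcal R(q)$ for every $P$ and every query $q$ determined by the joint distribution of $\mathbf V$ and the potential outcomes of an uncrossed family.*

*(b) Suppose $\mathcal P$ has a hinge. For every $\delta>0$ there are finite domains, a model $\mathcal M\in\Omega^\circ(\mathcal P)$, and an effect $q=P(\mathbf r\mid do(\mathbf v\setminus\mathbf r))$ with $|\mathbf R|\le2$, with the following properties. The distribution $P$ of $\mathcal M$ is positive and faithful to $\mathcal P$, and*

$$q(\mathcal M)\ge1-\delta,\qquad \emptyset\ne\mathcal R(q)\subseteq[0,\delta].$$

In part (b), an acyclic model in the MEC fits $P$ exactly. No test on the observational distribution can reveal the error.

**Corollary 1.** *[Inference without Acyclicity] Let $\mathcal P$ be hinge-free. Its tails and arrowheads keep their ancestral meaning throughout $\mathbb G(\mathcal P)$. A conditional causal effect is identifiable over $\Omega^\circ(\mathcal P)$ if and only if it is identifiable over $\Omega(\mathcal P)$, and by the same formula.*

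Combined with [19, Thm. 3], part (a) also shows that the optimal $\mathcal P$-NCM bounds are sharp under feedback, for hinge-free PAGs and uncrossed families.

**Example 3 (Failure on the Diamond).** Let $\alpha,\beta$ be independent and uniform on $\mathbb Z_N$. Each of $Z=(Z_1,Z_2)$ and $W=(W_1,W_2)$ announces one of these numbers and repeats the other's announcement:

$$Z\leftarrow(\alpha,W_2),\qquad W\leftarrow(Z_1,\beta).$$

Let $X$ be $0$ if $Z_1\ne\alpha$, and let $Y$ be $0$ if $W_2\ne\beta$. Otherwise each is independent uniform noise on $\mathbb Z_N$. Then

$$P(X=Y=0\mid do(Z=W=0))\ge(1-1/N)^2.$$

Observationally, $Z=W$. An acyclic model must therefore make the later of the two a copy of the earlier. The diamond allows at most one of $X,Y$ to be confounded with the earlier one, which forces the same effect to be at most $1/N$. Appendix C gives the proof and makes the distribution positive and faithful. ■

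## 6 Discussion

For finite simple models, whether a PAG's bounds on causal effects depend on acyclicity can be read from the PAG itself. Without a hinge, the assumption can be dropped at no cost. With a hinge, it can decide almost the whole value of an effect.

The dichotomy concerns all effects of a PAG together. A PAG with a hinge may still have individual queries that feedback leaves unchanged, and we neither characterize these nor compute $\mathcal R^\circ(q)$ in that case. We also do not treat selection bias, models with several solutions, or cyclic models whose independences match no PAG.

## References

[1] R. A. Ali, T. S. Richardson, and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics*, 2009.

[2] A. Bellot. Towards bounding causal effects under Markov equivalence. *UAI*, 2024.

[3] S. Bongers, P. Forré, J. Peters, and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 2021.

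[4] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[5] T. Claassen and J. M. Mooij. Establishing Markov equivalence in cyclic directed graphs. *UAI*, 2023.

[6] P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

[7] A. L. Garcez Vicente, G. van Seeventer, and S. Salehkaleybar. Data-driven and cycle-agnostic covariate selection for nonparametric causal effect estimation. arXiv:2605.06385, 2026.

[8] D. Geiger and J. Pearl. On the logic of causal models. *UAI*, 1988.

[9] A. Hyttinen, P. O. Hoyer, F. Eberhardt, and M. Järvisalo. Discovering cyclic causal models with latent variables: A general SAT-based procedure. *UAI*, 2013.

[10] A. Jaber, A. Ribeiro, J. Zhang, and E. Bareinboim. Causal identification under Markov equivalence: Calculus, algorithm, and completeness. *NeurIPS*, 2022.

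[11] J. T. A. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 2002.

[12] J. M. Mooij and T. Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*, 2020.

[13] R. M. Neal. On deducing conditional independence from d-separation in causal graphs with feedback. *JAIR*, 2000.

[14] J. Pearl and R. Dechter. Identifying independencies in causal graphs with feedback. *UAI*, 1996.

[15] T. Richardson. A characterization of Markov equivalence for directed cyclic graphs. *International Journal of Approximate Reasoning*, 1997.

[16] P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.

[17] E. V. Strobl. A constraint-based algorithm for causal discovery with cycles, latent variables and selection bias. *International Journal of Data Science and Analytics*, 2019.

[18] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

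[19] H. Yang, A. Ejaz, Y. Pan, and E. Bareinboim. Characterizing Markov-equivalent causal models with latent variables for neural partial identification. *NeurIPS*, 2026.

[20] J. Zhang. Causal reasoning with ancestral graphs. *JMLR*, 2008.

[21] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 2008.

[22] J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.

# Appendices

## A Background and Definitions

In graphical arguments, lower-case letters also denote vertices. A *district* is a connected component under bidirected edges. Its *family* is the district together with its parents. Vertices joined by a bidirected edge are *spouses*.

For an ancestral set $A$, the undirected graph $\mathrm{aug}(G,A)$ joins two vertices if they lie in a common family of $G[A]$. Equivalently, they are joined in $G[A]$ by a *collider path*, one whose interior vertices are all colliders. A single edge counts as such a path.

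We use five known facts.

**Fact 1** [16, 11]. *In any diagram $G$, cyclic or not, $\mathbf X\perp\mathbf Y\mid\mathbf C$ if and only if $\mathbf C$ separates $\mathbf X$ from $\mathbf Y$ in $\mathrm{aug}(G,An_G(\mathbf X\cup\mathbf Y\cup\mathbf C))$.*

Hence, for $G\in\mathbb G(\mathcal P)$, vertices $a,c$ are adjacent in $\mathcal P$ exactly when they are adjacent in $\mathrm{aug}(G,An_G(a,c))$. Otherwise $An_G(a,c)\setminus\{a,c\}$ separates them. The middle vertex of an unshielded non-collider $\langle a,b,c\rangle$ of $\mathcal P$ lies in every separator of $a$ and $c$, so $b\in An_G(a,c)$.

**Fact 2** [21]. *The circle edges of $\mathcal P$ form a chordal graph. Turning every $\circ\!\!\to$ into $\to$, and orienting the circle edges acyclically without unshielded colliders, gives a MAG of $\mathcal P$. If $z\circ\!\!-\!\!\circ w$ and $x$ has an edge into $z$ in $\mathcal P$, then $x$ has an edge into $w$, and either both edges are bidirected or neither is.*

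We call a MAG obtained in this way a *backbone*. Its bidirected edges are those of $\mathcal P$. By maximum cardinality search, such an orientation of a chordal graph can start with the ends of any chosen edge, in either order.

**Fact 3** [22, 4]. *Call an edge $a\to b$ of a MAG covered if $a$ and $b$ have the same spouses and, apart from this edge, the same parents. Reversing a covered edge gives an equivalent MAG. Any two equivalent DAGs are related by a sequence of such reversals.*

**Fact 4** ([20, Lemmas 9 and 10], with [19, Lemma 5]). *If $a\to b$ is visible in the MAG of an acyclic diagram $H$, then $a$ and $b$ lie in different districts of $H[An_H(b)]$. If $a\to b$ is invisible in a MAG, then adding $a\leftrightarrow b$ to the MAG preserves its d-separations.*

**Fact 5** [18]. *In an acyclic SCM with diagram $H$ and positive distribution $P$, let $Q[D](\mathbf v)$ be the probability that $\mathbf v$ satisfies the equations of all variables in $D$. If $A$ is ancestral and $D$ is a district of $H[A]$, then*

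$$Q[D](\mathbf v)=\prod_{V_i\in D}P(v_i\mid\mathbf v_{<i}),$$

*where $\mathbf v_{<i}$ lists the predecessors of $V_i$ in $A$ in a topological order.*

## B Supporting Lemmas

### B.1 Lemmas over graphs

Fix $\mathcal P$ and write $\mathbb G=\mathbb G(\mathcal P)$. Write $a\trianglelefteq b$ if $a$ is an ancestor of $b$ in the union of all diagrams in $\mathbb G$. Let

$$\mathrm{cl}(T)=\{a: a\trianglelefteq t\text{ for some }t\in T\}.$$

A set $A$ is *closed* if $\mathrm{cl}(A)=A$, that is, if it is ancestral in every member of $\mathbb G$.

For closed $A$, two vertices are nonadjacent in $\mathrm{aug}(G,A)$ exactly when the rest of $A$ separates them. This graph is therefore the same for all $G\in\mathbb G$, and we denote it by $\Gamma_A$. Note that $\Gamma_A\subseteq\Gamma_{A'}$ for closed sets $A\subseteq A'$.

**Lemma 1 (Separation in the Closure).**

*(i) $\mathbf X\perp\mathbf Y\mid\mathbf C$ holds in $\mathcal P$ if and only if $\mathbf C$ separates $\mathbf X$ from $\mathbf Y$ in $\Gamma_{\mathrm{cl}(\mathbf X\cup\mathbf Y\cup\mathbf C)}$. In particular, $a,b$ are adjacent in $\mathcal P$ if and only if they are adjacent in $\Gamma_{\mathrm{cl}(a,b)}$.*

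*(ii) Let $G'$ be a supergraph of some $G\in\mathbb G$. If every closed $A$ is ancestral in $G'$ and satisfies $\mathrm{aug}(G',A)=\Gamma_A$, then $G'\in\mathbb G$.*

*Proof.* (i) The "if" direction follows from Fact 1. Conversely, enlarge $\mathbf X$ and $\mathbf Y$ as much as possible subject to $\mathbf X\perp\mathbf Y\mid\mathbf C$, and put $T=\mathbf X\cup\mathbf Y\cup\mathbf C$. For any $G\in\mathbb G$, Fact 1 splits $An_G(T)\setminus\mathbf C$ into two sets that contain $\mathbf X$ and $\mathbf Y$ and have no edge between them in $\mathrm{aug}(G,An_G(T))$. These two sets are d-separated by $\mathbf C$, so maximality gives $An_G(T)=T$. Thus $T$ is closed. The separation holds in $\Gamma_T$, and hence in the subgraph named in the statement.

(ii) Every d-separation of $G'$ holds in its subgraph $G$. The converse follows from (i) and Fact 1. □

**Lemma 2 (Bidirected Edges).** *If $a\leftrightarrow b$ is in $\mathcal P$, then neither $a\trianglelefteq b$ nor $b\trianglelefteq a$.*

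*Proof.* Suppose $a\trianglelefteq b$, and add $a\to b$ to a MAG of $\mathcal P$. The result is acyclic, and closed sets remain ancestral. Their families do not change, because a closed set containing $b$ also contains its spouse $a$. By Lemma 1(ii), the new diagram is in the MEC. This contradicts the arrowhead at $a$. □

**Lemma 3 (Loops Have No Cut Vertex).** *Let $S$ be a loop of $G\in\mathbb G$ with $|S|\ge2$. Then $S$ is connected in $\mathcal P$, and so is $S\setminus\{t\}$ for every $t\in S$.*

*Proof.* Edges of $G$ are adjacencies of $\mathcal P$, so $S$ is connected. Every vertex of $S\setminus\{t\}$ has a directed path within this set to a parent of $t$. Any two parents of $t$ in $S$ share a family of $G[An_G(S)]$, so they are adjacent in $\mathcal P$. □

The next lemma is used to find hinges. It adapts the classical passage from shortest collider paths to discriminating paths [1].

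Call a sequence of distinct vertices $v_0,\dots,v_n$, with $n\ge2$, *critical* if $v_i$ and $v_j$ are adjacent in $\Gamma_{\mathrm{cl}(v_i,\dots,v_j)}$ for every $i<j$ except $(i,j)=(0,n)$, where they are nonadjacent.

**Lemma 4 (Critical Sequences).** *Let $Z\circ\!\!-\!\!\circ W$. Suppose that two critical sequences differ only in one interior position, which holds $Z$ in one and $W$ in the other. Then $\mathcal P$ has a hinge.*

*Proof.* Call an interior vertex $v$ *removable* if $v\trianglelefteq v'$ for one of its two neighbors $v'$ in the sequence. We make two observations.

- Every critical sequence has a removable vertex. Its consecutive vertices are adjacent in $\mathcal P$. If none were removable, it would be a collider path in any MAG of $\mathcal P$, and its ends would be adjacent in $\Gamma_{\mathrm{cl}(v_0,\dots,v_n)}$.
- If $n\ge3$, deleting a removable vertex leaves a critical sequence, because the closures of the remaining intervals are unchanged.

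By Fact 2, $\mathrm{cl}(Z)=\mathrm{cl}(W)$. We can therefore delete removable vertices other than $Z$ and $W$ from both sequences together, until we reach

$$a_0,\dots,a_k,\ C,\ b_l,\dots,b_0,\qquad C\in\{Z,W\},$$

in which no $a_i$ or $b_j$ is removable. The ends $a_0,b_0$ are nonadjacent in $\mathcal P$. In every MAG of $\mathcal P$, the interior vertices other than $C$ are colliders on this path, so $C$ is a non-collider. If $k=l=0$, we have (H1).

Otherwise, delete $C$, which must be removable, and continue deleting removable vertices. Each sequence that arises has the form $a_0,\dots,a_i,b_j,\dots,b_0$. Its only possible removable vertices are $a_i$, through $a_i\trianglelefteq b_j$, and $b_j$, through $b_j\trianglelefteq a_i$.

Suppose $k,l\ge1$. By symmetry, assume that $a_1$ is deleted before $b_1$, through $a_1\trianglelefteq b_j$ with $j\ge1$. The remaining sequence $a_0,b_j,\dots,b_0$ is critical, so $b_j\trianglelefteq a_0$. Then $a_1\trianglelefteq a_0$, although $a_1$ was not removable. This is a contradiction.

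We may thus assume $l=0$ and $k\ge1$. Each sequence $a_0,\dots,a_i,b_0$ with $1\le i\le k$ is critical, so $a_i$ is adjacent to $b_0$. In no MAG of $\mathcal P$ does this edge have an arrowhead at $a_i$, since that would complete a collider path from $a_0$ to $b_0$. Hence $a_i\to b_0$ is in $\mathcal P$, and $a_0,\dots,a_k$ is a witness for $a_k\to b_0$.

In every MAG, the non-collider $C$ is a parent of $a_k$ or of $b_0$. It is therefore an ancestor, and so a parent, of $b_0$. This gives (H2) with $X=a_k$ and $Y=b_0$. □

**Lemma 5 (Confounding a Loop).** *Let $\mathcal P$ be hinge-free, and let $S$ be a loop of $G\in\mathbb G$ whose vertices are pairwise joined by circle edges in $\mathcal P$. Adding all bidirected edges within $S$ gives a diagram $G'\in\mathbb G$.*

*Proof.* By Lemma 1(ii), it suffices to show that the ends of every collider path $\pi$ of $G'$ are adjacent in $\Gamma_{\mathrm{cl}(\pi)}$. Let $\pi=(v_0,\dots,v_n)$ be a shortest counterexample.

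The path uses a new edge $s\leftrightarrow s'$. It has no third vertex in $S$, since otherwise a bidirected edge between its first and last vertices in $S$ would give a shorter counterexample. As $s$ and $s'$ are adjacent in $\mathcal P$, we have $n\ge2$. By minimality, $\pi$ is critical.

If $s$ and $s'$ are both interior, then each is removable. Deleting one or the other gives two sequences as in Lemma 4.

Otherwise, say $s=v_{n-1}$ and $s'=v_n$. Let $w\in S$ be a parent of $s$ in $G$. For each $i\le n-2$, the path $v_i,\dots,s\leftarrow w$ is a collider path of $G$. Taking $i=0$ shows that $w\ne s'$. Moreover, $w$ is adjacent to $s'$ and $\mathrm{cl}(w)=\mathrm{cl}(s)$. Replacing $s$ by $w$ in $\pi$ therefore gives a second critical sequence.

In both cases Lemma 4 yields a hinge, a contradiction. □

**Lemma 6 (Acyclifying Confounded Loops).** *For any diagram $G$ and set $T$, the set $An_{G^\prec}(T)$ is contained in $An_G(T)$ and meets each loop of $An_G(T)$ in a nonempty initial segment. If every loop of $G$ is a bidirected clique, then $G$ and $G^\prec$ have the same d-separations.*

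*Proof.* Put $A=An_G(T)$ and $A'=An_{G^\prec}(T)$. The set $A$ is ancestral in $G^\prec$, so $A'\subseteq A$. Each loop in $A$ meets $T$ or contains a parent of another loop in $A$. The first claim follows by induction in reverse topological order of the loops.

If loops are bidirected cliques, $G[A]$ and $G^\prec[A]$ have the same districts and families. The first member of a loop receives all outside parents and spouses of that loop. The families of $G^\prec[A']$ are therefore the intersections of those of $G[A]$ with $A'$.

A vertex of $A\setminus A'$ has no child in $A$ outside its loop. It thus lies in just one family, and its neighbors in $\mathrm{aug}(G,A)$ form a clique. Deleting such vertices does not affect separation among the others. Apply Fact 1. □

For the next lemma, fix $Z\circ\!\!-\!\!\circ W$ and a backbone $M$ whose orientation starts with $Z$ and then $W$. By Fact 2, the edge $Z\to W$ is covered in $M$. Obtain $G_0$ from $M$ by deleting every other edge with an arrowhead at $W$ and adding $W\to Z$. The only nontrivial loop of $G_0$ is $\{Z,W\}$.

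**Lemma 7 (Opening a Circle Edge).** *The following diagrams belong to $\mathbb G$:*

1. *$G_0$;*
2. *$G_0$ with $W\leftrightarrow Y$ added, for any common child $Y$ of $Z$ and $W$;*
3. *the previous diagram with $Z\leftrightarrow X$ also added, for any other common child $X$ such that $Z\to X$ is invisible in $M$.*

*Proof.* Let $G$ be one of these diagrams. Let $H=M$, with $Z\leftrightarrow X$ added in the third case. Then $H\in\mathbb G$ by Fact 4. The ancestral sets of $G$ are the ancestral sets of $H$ that contain both or neither of $Z,W$. We claim that $\mathrm{aug}(G,A)=\mathrm{aug}(H,A)$ for each such $A$. Only the case $Z,W\in A$ needs proof.

First ignore the edge $W\leftrightarrow Y$. Let $D$ be the district of $Z$ in $G[A]$, and let $F$ be its family, which contains $W$. Since the spouses of $W$ in $H$ are spouses of $Z$, the two diagrams have the same districts and families outside $D\cup\{W\}$. In both diagrams, the families of the districts inside $D\cup\{W\}$ are subsets of $F$. In $H[A]$, one of them equals $F$:

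- If $W$ has a spouse in $H[A]$, it is the family of $D\cup\{W\}$.
- Otherwise, if $D=\{Z\}$, it is the family of $\{W\}$.
- Otherwise $X\in D$, and it is the family of $D$, because $W$ is a parent of $X$.

The edge $W\leftrightarrow Y$ only attaches $W$ to the district of $Y$, whose family already contains $W$ and its sole parent $Z$. This proves the claim.

Since $W\trianglelefteq Z$, we have $An_H(T)\subseteq An_G(T)\subseteq\mathrm{cl}(T)$ for every $T$. By Fact 1 and Lemma 1(i), the augmented graphs of $H$ on the smallest and largest of these sets agree on any separation whose three sets have union $T$. So does the graph on the middle set. Hence $G\in\mathbb G$. □

### B.2 Lemmas over SCMs

The usual acyclification of an SCM preserves its observational distribution [3]. Choosing the order within each loop lets it preserve counterfactuals too.

**Lemma 8 (Triangular Form).** *Let $\mathcal M$ be simple with diagram $G$. There is an SCM $\mathcal M^\prec$ with diagram $G^\prec$ that has the same potential outcomes $\mathbf V_{\mathbf x}(\mathbf u)$ as $\mathcal M$ whenever $\mathbf X$ meets each loop in an initial segment, possibly empty.*

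*Proof.* For $V_i$ in a loop $S$, let $S_i$ consist of $V_i$ and the later members of $S$. Define $f_i^\prec$ as the $V_i$-coordinate of the unique solution of the equations of $S_i$. It is a function of the earlier members of $S$, the outside parents of $S$, and the exogenous variables of $S$. With unused arguments added where needed, the diagram is $G^\prec$.

Let $\mathbf v=\mathbf V_{\mathbf x}(\mathbf u)$ in $\mathcal M$, and let $V_i\notin\mathbf X$. Then $S_i$ avoids $\mathbf X$, so $\mathbf v$ satisfies the equations of $S_i$. By uniqueness, it satisfies the equation given by $f_i^\prec$. Thus $\mathbf v$ is also the solution in $\mathcal M^\prec$ under $do(\mathbf x)$. □

The next lemma uses the product construction of [8].

**Lemma 9 (A Faithful Perturbation).** *For every diagram $G$ there are simple SCMs $\mathcal N_\varepsilon$, $0<\varepsilon<1/2$, with diagram $G$ and fixed domains of bit strings, with the following properties. Their distributions are positive and have a dependence for every d-connection of $G$. As $\varepsilon\to0$, all variables are zero with probability tending to one, and this also holds when any of them are set to zero.*

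*Proof.* For each d-connection of two vertices $a,b$ given a set $\mathbf C$, choose a walk from $a$ to $b$ whose colliders lie in $\mathbf C$ and whose non-colliders do not. Give each occurrence of a vertex on the walk its own bit, and replace each bidirected edge on the walk by a latent parent bit. Let each bit be the sum modulo two of its parents on the walk and independent Bernoulli($\varepsilon$) noise.

Given that the collider bits are zero, the joint table of the two end bits is a product of positive diagonal matrices and copies of

$$\begin{pmatrix}1-\varepsilon&\varepsilon\\ \varepsilon&1-\varepsilon\end{pmatrix}.$$

The table is nonsingular, so the end bits are dependent.

Do this independently for all d-connections. Let each variable consist of its bits and one further Bernoulli($\varepsilon$) bit. The model is acyclic at the level of bits, hence simple. It is positive because each bit has its own noise, and every bit is zero when all noise is zero. □

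## C Proofs

**Proof of Proposition 1.** Let $M$ be a backbone. Let $L$ be a class of vertices that are related by $\trianglelefteq$ in both directions. Every loop lies in such a class. The set $L$ is connected in $\mathcal P$, and all edges of $M[L]$ are directed by Lemma 2.

*Step 1: the structure of $M[L]$.* For $y\in L$, let $\mathrm{In}(y)$ be the set of vertices outside $L$ with an edge into $y$ in $M$. If $x\in\mathrm{In}(y)$, then $y\trianglelefteq x$ fails. For a bidirected edge this is Lemma 2, and for a directed edge it follows from $x\notin L$. Hence $x$ is adjacent to $v\in L$ exactly when $x\in\mathrm{In}(v)$. The edges between $x$ and $L$ are all directed if $x\trianglelefteq y$, and all bidirected otherwise.

Suppose $z\to y$ in $M[L]$, and another vertex $x$ has an edge into $y$. Then $x$ and $z$ share a family of $M[\mathrm{cl}(x,y)]$. Since $\mathrm{cl}(x,y)=\mathrm{cl}(x,z)$, they are adjacent. It follows that

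$$M[L]\text{ has no unshielded collider},\qquad \mathrm{In}(y)\subseteq\mathrm{In}(z)\ \text{ for }z\to y\text{ in }M[L].\tag{1}$$

In particular, the skeleton on $L$ is chordal. In a connected induced subgraph of $M[L]$, every shortest path from a source is directed. Such a subgraph therefore has a unique source, which reaches all its vertices.

Let $z_0$ be the source of $M[L]$, and put

$$T=\{v\in L:\mathrm{In}(v)=\mathrm{In}(z_0)\}.$$

By (1), $T$ contains all parents in $L$ of its members. So all members of $T$ have the same parents and spouses outside $T$. By Fact 3, any acyclic reorientation of $M[T]$ without unshielded colliders gives another MAG of $\mathcal P$. Thus all edges within $T$ are circle edges.

*Step 2: $T=L$.* Suppose not. By the definition of $L$, some $G\in\mathbb G$ has an edge $y\to t$ with $y\in L\setminus T$ and $t\in T$. Let $C$ be the connected component of $y$ in $M[L\setminus T]$, and let $y_0$ be its source. Choose $x\in\mathrm{In}(z_0)\setminus\mathrm{In}(y_0)$. Then $x$ is adjacent to all of $T$ and, by (1), to no vertex of $C$.

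A vertex of $T$ adjacent to some $c\in C$ is a parent of $c$ in $M$. Applying (1) backwards along a directed path from $y_0$ to $c$ shows that it is also a parent of $y_0$. If $y_0$ had two parents in $T$, they would be joined by a circle edge, and would form a hinge (H1) with $x$ and $y_0$. Hence $t$ is the only neighbor of $C$ in $L\setminus C$.

The triple $\langle x,t,y\rangle$ is an unshielded non-collider, so $t\in An_G(x,y)$. Since $t\trianglelefteq x$ fails, $t\in An_G(y)$. Thus $t$ and $y$ lie in a loop $S\subseteq L$ of $G$. By Lemma 3, $S\setminus\{t\}\subseteq C$.

As $x$ and $t$ are adjacent, they lie in the family of some district $D$ of $G[An_G(x,t)]$. This district contains $t$ or a child of $t$. Such a child is not an ancestor of $x$, so it is an ancestor of $t$ and lies in $S$. Hence $D$ contains some $s\in S$, and its family contains both $s$ and a parent of $s$ in $S$.

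One of these two vertices, say $t'$, differs from $t$. Since $An_G(x,t')=An_G(x,t)$, the vertex $x$ is adjacent to $t'\in C$. This is a contradiction.

*Step 3: loops are cliques.* Suppose a loop $S\subseteq L$ is not a clique of $\mathcal P$. Since it is connected, it contains nonadjacent vertices $a,c$ with a common neighbor $Z\in S$. By Lemma 3, there is a shortest path $a=p_0,p_1,\dots,p_k=c$ in $S\setminus\{Z\}$, with $k\ge2$. Chordality forces $Z$ to be adjacent to every $p_i$. The circle edge $Z\circ\!\!-\!\!\circ p_1$ then forms a hinge (H1) with $p_0$ and $p_2$, a contradiction. □

**Proof of Theorem 1.** Let $\mathcal P$ be hinge-free and let $G\in\mathbb G$. By Proposition 1 and Lemma 5, we can turn the loops of $G$ into bidirected cliques, one at a time, without leaving $\mathbb G$. This does not change $G^\prec$, so Lemma 6 gives $G^\prec\in\mathbb G$.

Conversely, suppose $\mathcal P$ has a hinge. Take the model and query of Theorem 3(b), whose proof below does not use the present theorem. Order each loop with the intervened variables first. By Lemma 8, $\mathcal M^\prec$ has the same observational distribution and query value as $\mathcal M$. For $\delta<1/2$, this value lies outside $\mathcal R(q)$. Hence $G^\prec$ is not in the MEC. □

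**Proof of Theorem 2.** Let $\mathcal I$ be uncrossed and $\mathcal M\in\Omega^\circ(\mathcal P)$. By Proposition 1, the intersections of the members of $\mathcal I$ with any one loop are nested. Order each loop so that these intersections are initial segments. By Lemma 8, $\mathcal M^\prec$ agrees with $\mathcal M$ on $\mathcal I$. By Theorem 1, it belongs to $\Omega(\mathcal P)$.

Now suppose $Z\circ\!\!-\!\!\circ W$, with $Z\in\mathbf X\setminus\mathbf X'$ and $W\in\mathbf X'\setminus\mathbf X$ for some $\mathbf X,\mathbf X'\in\mathcal I$. On the diagram $G_0$ of Lemma 7, use the equations for $Z$ and $W$ from Example 3, and let all other variables be independent noise. Under interventions on $\mathbf X$, the distribution of $W$ depends on the value given to $Z$. Under interventions on $\mathbf X'$, the distribution of $Z$ depends on the value given to $W$. No acyclic model has both properties. □

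**Proof of Theorem 3.** Part (a) follows from Theorem 2 and the inclusion $\Omega(\mathcal P)\subseteq\Omega^\circ(\mathcal P)$.

For part (b), fix a hinge, and take $M$ and $G_0$ as in Lemma 7. In $M$, each common neighbor of $Z$ and $W$ is a parent of both, a spouse of both, or a child of both.

*Step 1: the diagram and the outcomes.* We choose $G\in\mathbb G$ and a set $\mathbf R$ with the following property.

> (∗) For every acyclic $H\in\mathbb G$ and every topological order of $H$, some $R\in\mathbf R$ has a district in $H[An_H(\mathbf R\cup\{Z,W\})]$ that contains neither another member of $\mathbf R$ nor the earlier of $Z,W$.

*Case A: $Z\to Y$ is visible in $M$ for some common child $Y$,* not necessarily the one in the hinge. Let $\mathbf R=\{Y\}$, and let $G$ be $G_0$ with $W\leftrightarrow Y$ added.

Take a shortest witness $x_0,\dots,x_r,x_{r+1}=Z$ for $Z\to Y$. It avoids $W$, because any edge into $W$ on it could be redirected to $Z$.

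All its arrowheads appear in $\mathcal P$. Indeed, bidirected edges of $M$ are in $\mathcal P$, so only the first edge could be a circle edge. For $r=0$ this is excluded by the choice of $M$. For $r\ge1$, Fact 2 would give $x_0\leftrightarrow x_2$ and a shorter witness.

The whole witness lies in $\mathrm{cl}(x_0,Y)$, and $x_0,Y$ are nonadjacent. By Lemma 1(i), no MAG of $\mathcal P$ has an arrowhead at $x_i$ on its edge to $Y$, for $1\le i\le r+1$. So $Z\to Y$ is visible in every MAG of $\mathcal P$. The same argument applies with $W$ in place of $Z$. By Fact 4, the district of $Y$ in (∗) contains neither $Z$ nor $W$.

*Case B: there is no such child.* Take $X,Y$ from the hinge. Both are common children of $Z$ and $W$. Under (H1), an edge into $Z$ from either one would make the edge from $Z$ to the other visible. Under (H2), the only alternative is $X\leftrightarrow Z$. A witness for $X\to Y$ could then be truncated or extended to a witness for $Z\to Y$.

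Let $\mathbf R=\{X,Y\}$, and let $G$ be $G_0$ with $W\leftrightarrow Y$ and $Z\leftrightarrow X$ added. In every acyclic $H\in\mathbb G$, we have $Z,W\in An_H(X,Y)$. The vertices $X$ and $Y$ lie in different districts of $H[An_H(X,Y)]$, by Fact 1 under (H1) and by Fact 4 under (H2). One of these two districts misses the earlier of $Z,W$, which gives (∗).

In both cases, $G\in\mathbb G$ by Lemma 7.

*Step 2: the model.* Start from the model $\mathcal N_\varepsilon$ of Lemma 9 on $G_0$. Using fresh noise, add *main coordinates* to $Z$, $W$ and the members of $\mathbf R$ as follows.

Let $\alpha,\beta,\eta_X,\eta_Y$ be independent and uniform on $\mathbb Z_N$. Let $e,e'$ be independent, each zero with probability $1-\varepsilon$ and uniform on $\mathbb Z_N$ otherwise. Set

$$(Z_1,Z_2)\leftarrow(\alpha,\ W_2+e),\qquad(W_1,W_2)\leftarrow(Z_1+e',\ \beta).$$

The main coordinate of $Y$ is $\eta_Y$ if $W_2=\beta$, and $0$ otherwise. In Case B, the main coordinate of $X$ is $\eta_X$ if $Z_1=\alpha$, and $0$ otherwise. The resulting model $\mathcal M$ has diagram $G$. It is acyclic at the level of coordinates, hence simple.

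Its distribution $P_\varepsilon$ is positive and has a dependence for every d-connection of $\mathcal P$. Without intervention, $Z_1=\alpha$ and $W_2=\beta$ always hold. Thus $P_\varepsilon$ is unchanged if the main coordinates of $\mathbf R$ always equal their noises $\eta$, which gives a model on $G_0$.

By Lemma 8, $P_\varepsilon$ is then induced by an acyclic model on $G_0^\prec$, where $Z\prec W$. This diagram is $M$ with $Z\leftrightarrow W$ added. A covered edge is invisible, so the diagram is in the MEC by Fact 4. Hence $P_\varepsilon$ is faithful to $\mathcal P$ and is induced by a model in $\Omega(\mathcal P)$.

Let $q=P(\mathbf R=0\mid do(\mathbf V\setminus\mathbf R=0))$. Under this intervention, the main coordinates of $\mathbf R$ vanish whenever $\alpha\ne0$ and $\beta\ne0$. For fixed $N$, as $\varepsilon\to0$,

$$q(\mathcal M)\ge(1-1/N)^2-o(1).\tag{2}$$

*Step 3: the acyclic upper bound.* As $\varepsilon\to0$, the distribution $P_\varepsilon$ converges to a limit $P_0$. Under $P_0$, the main coordinates of $Z$ and $W$ are equal and uniform. Those of $\mathbf R$ are uniform and independent of each other and of everything else. All remaining coordinates are zero.

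Take any model in $\Omega(\mathcal P)$ that induces $P_\varepsilon$, with diagram $H$. Choose $R$ and its district $D$ by (∗). For $j\in\mathbb Z_N$, let $\mathbf v^j$ be zero except that the main coordinate of $R$ is $j$. Then $P_0(\mathbf v^j)>0$, so each conditional probability in Fact 5 converges to its value under $P_0$.

This limit is $1/N$ for $R$. It is $1$ for the later of $Z,W$, and for every variable outside $\mathbf R\cup\{Z,W\}$. By (∗), $D$ contains no other variables. Therefore

$$Q[\{R\}](\mathbf v^j)\ \ge\ Q[D](\mathbf v^j)\ =\ 1/N+o(1).$$

The assignments $\mathbf v^j$ agree on the parents of $R$, so the events that they satisfy the equation of $R$ are disjoint. Hence

$$q=Q[\mathbf R](\mathbf v^0)\le Q[\{R\}](\mathbf v^0)\le1-\sum_{j\ne0}Q[\{R\}](\mathbf v^j)\le 1/N+o(1).\tag{3}$$

The error term depends only on $P_\varepsilon$, the diagram $H$ and its order. There are finitely many diagrams and orders, so it is uniform over $\Omega(\mathcal P)$. Choose $N>2/\delta$, and then $\varepsilon$ small enough in (2) and (3). □

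**Proof of Corollary 1.** Let $G\in\mathbb G$. By Theorem 1, the marks of $\mathcal P$ are correct in every $G^\prec$. By Lemma 6, an ancestor in $G^\prec$ is an ancestor in $G$, so tails are correct in $G$. Conversely, if $a\in An_G(b)$, placing $a$ first in its loop gives $a\in An_{G^\prec}(b)$. So arrowheads are correct as well. The claim about identification is Theorem 3(a) for a single intervention set. □
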